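\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Depth Collapse in Residual Networks: A Sharp Depth--Width Threshold for the Learning-Rate Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules for transferring learning rates across depth count every residual block as one unit. We determine when training respects this count. Consider a ResNet of width $n$ with $L$ blocks of $m\ge3$ layers each, and the residual-aware initialization $\mathrm{Var}[W]\propto1/(Ln)$. We prove that gradient descent has a phase transition at $L=n^{m/(m-2)^2}$, up to logarithmic factors. Below this depth, all blocks share the first decrease of the loss, and the maximal-update learning rate during that decrease is $\Theta(L^{1-2/m})$. Above it, \emph{a single random block} produces the whole decrease, the other $L-1$ can be deleted, and the learning rate is $\Theta(1)$. The result covers bottleneck blocks with smooth activations, where the critical depth is $n^3$, and blocks of any length whose inner layers are linear. For regression on linearly independent features we show that the collapse is permanent: gradient descent reaches zero loss with one block (for small initial residuals, if the inner layers are nonlinear). For ReLU blocks of fixed size that mix convolutional and dense layers, only $L^{o(1)}$ blocks take part in the first decrease. The proofs rest on matching upper and lower bounds for the finite-width fluctuations of the time a block needs to leave the origin.
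\end{abstract}

\section{Introduction}

Transferring a learning rate (LR) across depth requires knowing how deep a network effectively is. For ResNets the usual answer is the number of blocks $L$. \citet{zhang2025} build arithmetic-mean $\mu$P (AM-$\mu$P) on this count. They give every weight in a residual branch the variance $c/(L\cdot\text{fan-in})$, allow branches with several layers, including the three-layer bottleneck, and state a width-robust law $\eta^\star=\Theta(L^{-3/2})$. Laws of this kind are computed at initialization. They are useful only if the blocks go on to share the work of learning. We show that for branches with three or more layers this depends on how the depth compares with the width, and we find the threshold.

\paragraph{A race between blocks.}
With $m\ge3$ layers per branch, the branches initially have total size $L^{1-m/2}\to0$. The blocks therefore start out almost independent, and each follows a flow that would blow up at a time $T_k$ of order $L^{(m-2)/2}$. Shortly before that, the size of branch $k$ is about $(T_k-t)^{-m/(m-2)}$. If all $T_k$ were equal, the total size would reach order one when a time $L^{1-2/m}$ remained. At width $n$, however, the $T_k$ fluctuate by a relative amount $n^{-1/2}$. The fastest block finishes alone when its lead exceeds the remaining time, that is, when
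\[
L^{(m-2)/2}n^{-1/2}\gg L^{1-2/m},
\qquad\text{or}\qquad
\Lambda:=\frac{L^{(m-2)^2/m}}{n}\gg1 .
\]

\paragraph{Main results.}
We prove this picture for discrete gradient descent on the coupled network, with depth and width growing together. Let $\Leff$ be the total size of the branches divided by the size of the largest one, and let $\eta^\star$ be the AM-$\mu$P learning rate. When the loss has first fallen by a small fixed amount,
\[
\begin{array}{lll}
\Lambda\ll1/\log L: & \Leff=\Theta(L), & \eta^\star=\Theta(L^{1-2/m}),\\[3pt]
\Lambda\ge\log L: & \Leff=1+o(1), & \eta^\star=\Theta(1).
\end{array}
\]
We call the second outcome \emph{depth collapse}. In regression problems we follow the collapsed network to zero loss and show that no second block ever joins. We also prove collapse to $L^{o(1)}$ blocks for ReLU conv+MLP branches of fixed size.

\paragraph{Implications.}
For these architectures no single power of $L$ describes the LR scale during learning at all widths. The critical depth is $n^3$ for $m=3$, but it is $n$ for $m=4$ and smaller than the width for $m\ge5$. A narrow proxy model and a wide target model of equal depth can lie on opposite sides of the threshold. Reducing the LR does not prevent collapse.

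\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.4em]
\item \textbf{A sharp threshold.} Theorem~\ref{thm:main} gives the exact exponent of the critical depth and the LR scale on each side of it.
\item \textbf{Collapse for all of training.} Theorem~\ref{thm:perm} gives convergence to zero loss with one active block.
\item \textbf{General residual blocks.} Theorem~\ref{thm:relu} treats ReLU branches with convolutions, any padding and any smooth loss.
\item \textbf{Escape-time fluctuations.} We show that the blow-up time is Lipschitz in the weights with a width-free constant. The matching anti-concentration comes from the fact that the flow preserves volume.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work. Subsections~\ref{sec:prelim} and~\ref{sec:assume} fix the model, Subsection~\ref{sec:threshold} states the threshold, and Subsection~\ref{sec:relu} treats ReLU blocks. All proofs are in the appendices.

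\section{Related Work}\label{sec:related}

\subsection{Depth Laws for Maximal-Update Learning Rates}
The maximal update parameterization was designed for transfer across width \citep{yang2021}. \citet{jelassi2023} derived the one-step law $L^{-3/2}$ for ReLU MLPs, and \citet{zhang2025} and \citet{wu2026} proposed the same exponent for ResNets. \citet{chizat2024} relate the speed of the features to the decrease of the loss, and we use their identity to bound $\eta^\star$. The exponents in these works are computed at initialization, where all blocks have nearly the same size. The variance $c/(Ln)$ goes back to \citet{taki2017}. Fixup \citep{fixup} uses a different scale, which depends on $m$, and is not covered here.

\subsection{Infinite-Depth Limits of ResNets}
\citet{yang2024} and \citet{bordelon2024} describe training in the limit of large width and then large depth. \citet{hayou2023} show that the two limits commute at initialization. \citet{chizat2025} proves that after a fixed number of steps a deep ResNet is close to the same limit at every hidden width; see also \citet{chaintron2026}. Those theorems concern two-layer or globally Lipschitz blocks, and every block contributes a vanishing share. Our results show that the independence from width fails for longer branches under the residual-aware initialization, on the time scale on which they learn.

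\subsection{Escape from Small Initialization}
Plateaus and incremental learning in deep models are well known \citep{saxe2014,gissin2020}. \citet{kumar2025} reduce the early dynamics of a smooth homogeneous network to gradient ascent on a correlation function, which can blow up in finite time. \citet{bantzis2025} study the optimal escape directions of ReLU networks, and \citet{rawal2026} study the escape time. Closest to our mechanism is the framework of \citet{kunin2025}, in which dormant neurons grow independently and the first to escape becomes active. There the number of units is fixed and the initialization vanishes, so there is always a clear winner. In our setting the number of competitors grows, the initialization is tied to that number, and large width brings the race close to a tie. The threshold is decided by the balance of these effects.

\section{Methods}

\subsection{Preliminaries: AM-$\mu$P Along the Trajectory}\label{sec:prelim}
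For $x,x'\in\RR^n$ put $\langle x,x'\rangle=x^\top x'/n$ and $|x|=\langle x,x\rangle^{1/2}$. Fix $m\ge3$. The network is
\[
z_0=x,\qquad
z_k=z_{k-1}+W_{k,m}\,\phi\big(W_{k,m-1}\cdots\phi(W_{k,1}\sigma(z_{k-1}))\cdots\big),\qquad
f(x)=\langle v,z_L\rangle .
\]
The entries of the $n\times n$ matrices $W_{k,j}$ are independent $\mathcal N(0,\eps^2/n)$ variables, where $\eps^2=c_0/L$ for a constant $c_0>0$. The stem is fixed and absorbed into $x$. The head $v$ is fixed with $|v|=1$, which is the $\mu$P normalization. We train all the $W_{k,j}$ by gradient descent with step $\eta$ on
\[
\Loss=\frac1P\sum_{i=1}^P\ell_i(f(x_i)),
\]
computing derivatives by backpropagation. Let $\Loss_0$ be the loss with all branches removed. It differs from the initial loss by $o(1)$.

\paragraph{Effective depth.}
For a block $W=(W_1,\dots,W_m)$ let $Q(W)=(\frac1m\sum_j\|W_j\|_\op^2)^{1/2}$, and write $Q_k$ for its value at block $k$. Up to a constant, $Q_k^m$ bounds the Lipschitz constant of branch $k$. Define
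\[
\mu=\sum_{k=1}^LQ_k^m,\qquad \Leff=\frac{\mu}{\max_kQ_k^m}\in[1,L].
\]
When $\mu$ is bounded, deleting a set of blocks with $\sum Q_k^m=o(1)$ changes $f$ by $o(1)$, uniformly over inputs of bounded norm.

\paragraph{The LR scale.}
At any iterate, let $\dot z_k(x)$ be the derivative of $z_k(x)$ in the direction $-\nabla\Loss$. The AM-$\mu$P rate is the step for which the linearized update has unit second moment on average over depth:
\[
S_k=\frac1P\sum_i|\dot z_k(x_i)|^2,\qquad
\eta^\star=\Big(\frac1L\sum_{k=1}^LS_k\Big)^{-1/2}.
\]

\subsection{Structural Assumptions}\label{sec:assume}
The outer activation $\sigma$ is $B$-Lipschitz, its derivative in backpropagation is bounded by $B$, and $\sigma(0)=0$. ReLU is allowed. The inner activation is of one of two types.
\begin{itemize}[leftmargin=2.4em]
\item[(L)] \emph{Linear inner layers:} $\phi(u)=u$, and $m\ge3$ is arbitrary.
\item[(N)] \emph{Nonlinear bottleneck:} $m=3$, $\phi(0)=0$, $\phi'(0)=1$, $|\phi'|,|\phi''|\le B$, and $L\ge n^2$.
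\end{itemize}
A different positive slope $\phi'(0)$ only multiplies the number $\gamma$ below by a constant, so (N) includes GELU and SiLU as well as $\tanh$.

Put $r_i=-\ell_i'(f(x_i))$, and let $r_i^0$ be its value with the branches removed. Define
\[
\bar h=\frac1P\sum_ir_i^0\sigma(x_i),\qquad \gamma=|\bar h| .
\]
We assume $|x_i|\le B$, $|\ell_i''|\le B$, $|r_i^0|\le B\gamma$ and $\gamma\le B$. We let $n,L\to\infty$ with $\log L=o(n)$, with $m,P,B,c_0$ fixed, and with $\gamma$ bounded away from zero. In words, the data are bounded and the initial residuals are correlated with the features. The step $\eta$ may depend on $n$ and $L$.

\subsection{The Depth--Width Threshold}\label{sec:threshold}
Recall that $\Lambda=L^{(m-2)^2/m}/n$. Let $t_\delta$ be the first iterate at which $\Loss\le\Loss_0-\delta\gamma^2$.

\begin{theorem}[Sharp threshold for depth collapse]\label{thm:main}
There is $\delta_0>0$, depending only on $m,P,B,c_0$, such that for each fixed $\delta\in(0,\delta_0]$ the following hold with probability tending to one.
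\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \textbf{All blocks learn.} Suppose $\Lambda\log L\to0$ and $\eta=o(L^{1-2/m}/\log L)$. Then $t_\delta<\infty$, and at $t_\delta$
\[
Q_k^m=\Theta(1/L)\ \text{ for every }k,\qquad \Leff=\Theta(L),\qquad \eta^\star=\Theta(L^{1-2/m}).
\]
\item \textbf{One block learns.} Suppose $\Lambda\ge\log L$ and $\eta\le1$. Then $t_\delta<\infty$, and at $t_\delta$
\[
Q_{k_*}^m=\Theta(1),\qquad \sum_{k\ne k_*}Q_k^m=o(1),\qquad \Leff=1+o(1).
\]
The index $k_*$ is determined at initialization, does not depend on $\eta$, and is uniform on $\{1,\dots,L\}$. Moreover $\eta^\star$ and $1/\eta^\star$ at $t_\delta$ are bounded in probability.
\end{enumerate}
In both cases $\eta^\star=\Theta(L^{m-2})$ at initialization.
\end{theorem}

\noindent\emph{Implication.} The value of $\eta^\star$ at initialization does not distinguish the phases, and it exceeds the value during learning by a power of $L$. None of the three values is $L^{-3/2}$. The table lists the first cases. The proof occupies Appendices~\ref{app:block}--\ref{app:nonlinear}.

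\begin{center}
\begin{tabular}{lcccc}
\toprule
Layers per branch $m$ & 3 & 4 & 5 & 6\\
\midrule
Critical depth (up to logarithms) & $n^3$ & $n$ & $n^{5/9}$ & $n^{3/8}$\\
$\eta^\star$ below it & $L^{1/3}$ & $L^{1/2}$ & $L^{3/5}$ & $L^{2/3}$\\
$\eta^\star$ above it & $1$ & $1$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Permanent collapse]\label{thm:perm}
In the setting of Theorem~\ref{thm:main}(b), let $\ell_i(f)=\frac12(f-y_i)^2$, and suppose the Gram matrix $(\langle\sigma(x_i),\sigma(x_{i'})\rangle)_{i,i'}$ has all eigenvalues at least $1/B$. There are $\eta_0,\gamma_0>0$, depending only on $m,P,B,c_0$, with the following property. Let $\eta\le\eta_0$, and in case (N) let $\gamma\le\gamma_0$. Then, with probability tending to one, the loss contracts by a factor $1-\Theta(\eta)$ at every step after $t_{\delta_0}$, and
\[
\sup_{\text{all iterates}}\ \sum_{k\ne k_*}Q_k^m=o(1).
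\]
\end{theorem}

\noindent\emph{Implication.} The trained network fits the data exactly. On all bounded inputs, including unseen ones, it is within $o(1)$ of a network with one block. In case (L) the labels need not be small. The proof is in Appendix~\ref{app:perm}.

\subsection{Extension to ReLU Conv+MLP Blocks}\label{sec:relu}
Now fix the size of a block and let only $L$ grow. The branch $F(z;\theta)$, $\theta\in\RR^D$, consists of $m\ge3$ bias-free linear layers separated by ReLUs, with or without a ReLU at its input. Each layer may be dense or convolutional, with any padding, groups or dilation. We assume that the layers have a common fan-in, and initialize the weights independently as $\mathcal N(0,c_0/(L\cdot\text{fan-in}))$. The loss is any $C^2$ function $\Psi$ of $(z_L(x_1),\dots,z_L(x_P))$. This includes pooling followed by a fixed multi-class head. Put
\[
N_F(\theta)=-\sum_i\nabla_i\Psi(x_1,\dots,x_P)^\top F(x_i;\theta),\qquad
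\lambda_*=\max_{\|\theta\|=1}N_F(\theta),\qquad
R=\Big(\frac{2c_0\log L}{L\cdot\text{fan-in}}\Big)^{1/2}.
\]

\begin{theorem}[Collapse for ReLU blocks]\label{thm:relu}
Suppose $\lambda_*>0$. There is $\delta_0>0$ such that for all fixed $\delta\in(0,\delta_0]$ and $\beta>0$, and any $\eta=\eta_L\in(0,1]$, the following hold with probability tending to one. The loss first falls to $\Loss_0-\delta$ after
\[
(1+o(1))\,\frac{R^{2-m}}{m(m-2)\lambda_*\,\eta}
\]
steps. Until then, the blocks outside a set of size at most $L^\beta$ satisfy $\sum_k\|\theta_k\|^m\le L^{1-m/2+o(1)}$.
\end{theorem}

\noindent\emph{Implication.} Collapse does not depend on smoothness or on dense layers. The proof is in Appendix~\ref{app:relu}.

\section{Conclusion}
Under the residual-aware initialization, the number of blocks measures the depth of a learning network only while $L$ is below $n^{m/(m-2)^2}$. Beyond that point, fluctuations of relative size $n^{-1/2}$ select one block, and the LR scale becomes that of a one-block network.

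\textbf{Outlook.} Several questions remain open. We keep the stem and head fixed, and we follow the phase in which all blocks learn only through the first decrease of the loss. The sharp threshold is proved for scalar outputs in cases (L) and (N), and we do not know it for ReLU inner layers. Normalization layers and adaptive optimizers change the growth law of a block and need a separate analysis. The theorems do not address two-layer branches, which are the ones used in the experiments of \citet{zhang2025}.

\section*{Reproducibility Statement}
The paper contains no experiments. Its assumptions are in Subsections~\ref{sec:assume} and~\ref{sec:relu}, and its proofs follow the references.

\appendix

\section{Proof of the Escape-Time Estimates}\label{app:block}

In Appendices~\ref{app:block}--\ref{app:perm}, the positive constants $c,C$ and those in $\asymp$ and $O(\cdot)$ depend only on $m,P,B,c_0$. Terms $o(1)$ may also depend on the lower bound for $\gamma$. The norm $\|W\|$ of a block is its Frobenius norm. Note that $Q$ is also a norm, and $Q(W)\le\|W\|/\sqrt m$.

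Let $\hat v=v/\sqrt n$ and $\hat h=\bar h/(\gamma\sqrt n)$, which are Euclidean unit vectors, and put
\[
N(W)=\hat v^\top W_m\cdots W_1\hat h .
\]
Let $\Phi_t$ be the flow of $\dot W=\nabla N(W)$, and let $T(W)\in(0,\infty]$ be its blow-up time. Then $T(sW)=s^{2-m}T(W)$ for $s>0$, and $T(\Phi_tW)=T(W)-t$.

\begin{lemma}[Sharp derivative bounds]\label{lem:amgm}
We have $|N|\le Q^m$ and
\[
\sqrt m\,|N|^{1-1/m}\le\|\nabla N\|\le\sqrt m\,Q^{m-1},\qquad \|\nabla^2N\|_\op\le(m-1)Q^{m-2}.
\]
\end{lemma}

\begin{proof}
Let $s_j=\|W_j\|_\op$. By Maclaurin's inequality, the average of all products of $l$ distinct numbers among $s_1^2,\dots,s_m^2$ is at most $Q^{2l}$. This gives the upper bounds on $|N|$ and $\|\nabla N\|$. For $\|E\|=1$, Cauchy--Schwarz gives
\[
|\nabla^2N[E,E]|\le\sum_{j\ne j'}\|E_j\|\|E_{j'}\|\prod_{l\ne j,j'}s_l
\le\Big(1-\frac1m\Big)^{1/2}\big(m(m-1)\big)^{1/2}Q^{m-2}.
\]
For the lower bound, let $A_j=\|W_{j-1}\cdots W_1\hat h\|$ and $A'_j=\|\hat v^\top W_m\cdots W_{j+1}\|$, so that $\|\nabla_jN\|=A_jA_j'$. Since $A_1=A'_m=1$ and $A_{j+1}A'_j\ge|N|$, we have $\prod_j\|\nabla_jN\|\ge|N|^{m-1}$. Apply AM--GM.
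\end{proof}

For small constants $c_*,\xi_0$ chosen below, let
\[
\Good=\{U:\ Q(U)<4,\ \|\nabla N(U)\|>1,\ N(U)>-c_*\}.
\]
Call a locally Lipschitz path $W(t)$ \emph{admissible with error $\xi(t)$} if $W(0)\in\eps\Good$ and, almost everywhere,
\[
\|\dot W-\nabla N(W)\|\le\xi\,Q^{m-1},\qquad 0\le\xi\le\xi_0 .
\]

\begin{lemma}[Stability of the remaining time]\label{lem:clock}
One can choose $c_*,\xi_0$, depending only on $m$, so that every admissible path has the following properties, where $\tau(t)=T(W(t))$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $Q\ge c\eps$, \ $\|\nabla N\|\ge cQ^{m-1}$, \ $N\ge cQ^m-C\eps^m$, \ and $\tau\asymp Q^{2-m}$.
\item After an initial interval of length $O(\eps^{2-m})$, on which $Q\asymp\eps$, the quantity $\rho=N^{1/m}$ satisfies
\[
\rho\asymp Q,\qquad \dot\rho\ge(1-C\xi)\rho^{m-1},\qquad \dot Q-\dot\rho\le C\xi\dot\rho .
\]
\item For $W=W(t)$ and $0\le s<\tau(t)$, we have $\|D\Phi_s(W)\|_\op\le C\,(Q(\Phi_sW)/Q(W))^{m-1}$. The function $T$ is $CQ(W)^{1-m}$-Lipschitz on a ball around $W$.
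\item $|\dot\tau+1|\le C\xi\le\frac12$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, take $\eps=1$. Lemma~\ref{lem:amgm} gives $t_*\in(0,1)$, depending only on $m$, such that $Q\le5$ and $\|\nabla N\|\ge\frac12$ on $[0,t_*]$ whenever $\xi\le1$. In particular $Q\ge c$ there. For small $\xi_0$ we also have $\dot N\ge\frac18$ there. Put $c_*=t_*/16$ and $A=5c_*^{-1/m}$. At time $t_*$ we then have $N\ge c_*$ and $Q\le A\rho$.

In the open cone $\mathcal C=\{N>0,\ Q<2A\rho\}$, Lemma~\ref{lem:amgm} gives $\|\nabla N\|\ge\sqrt m\rho^{m-1}\ge cQ^{m-1}$. Hence
\[
\dot\rho\ge(1-C\xi)\frac{\|\nabla N\|^2}{m\rho^{m-1}}\ge(1-C\xi)\frac{\|\nabla N\|}{\sqrt m},
\qquad
\dot Q\le(1+C\xi)\frac{\|\nabla N\|}{\sqrt m}.
\]
For small $\xi_0$ this gives $\dot Q\le2\dot\rho$, so $Q\le A\rho$ persists. This proves (ii) and the first three claims of (i).

The path stays admissible if we continue it from any time by the exact flow. Along that flow $\dot Q\le Q^{m-1}$, and $\dot\rho\ge\rho^{m-1}$ in $\mathcal C$. Integrating these two inequalities gives $\tau\asymp Q^{2-m}$.

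Along an exact trajectory that starts in $\mathcal C$ with $\rho=\rho_0$, the difference $Q-\rho$ does not increase. Therefore
\[
\int Q^{m-2}\,dt\le\int_{\rho_0}^{\rho}(u+2A\rho_0)^{m-2}u^{1-m}\,du\le\log(\rho/\rho_0)+C .
\]
Gr\"onwall's inequality and the Hessian bound, with its exact constant $m-1$, give the estimate on $D\Phi_s$. The interval $[0,t_*]$ costs only a constant factor.

For large $M$, let $T_M$ be the time at which the exact flow reaches $N=M$. Implicit differentiation gives
\[
\|\nabla T_M(W)\|\le\frac{\|D\Phi_{T_M}(W)\|_\op}{\|\nabla N(\Phi_{T_M}W)\|}\le CQ(W)^{1-m}.
\]
This used only that $W\in\mathcal C$, or that the flow from $W$ enters $\mathcal C$ by time $t_*$ with $c/2<Q<6$ on the way. These are open conditions, so the bound holds on a ball that does not depend on $M$. Since $T_M\uparrow T$, (iii) follows.

Finally, compare $W(t+s)$ with $\Phi_sW(t)$, whose remaining time is $\tau(t)-s$. For almost every $t$ they differ by at most $s\xi Q^{m-1}+o(s)$. Thus (iii) gives (iv), after decreasing $\xi_0$.
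\end{proof}

We will often use the following consequence of (iv), for fixed $a>1$:
\begin{equation}\label{eq:int}
\int_0^t\tau^{-a}\le\frac{2\tau(t)^{1-a}}{a-1},\qquad \int_0^t\tau^{-1}\le2\log\frac{\tau(0)}{\tau(t)} .
\end{equation}

The lower bounds in the next lemma come from a map that changes the Gaussian law only slightly but shifts $T$ by a known amount. This is in the spirit of \citet{chatterjee2019}. Here the map is the flow itself.

\begin{lemma}[Fluctuations of escape times]\label{lem:stat}
Let $U_1,\dots,U_L$ be independent blocks with $\mathcal N(0,1/n)$ entries. Put $T_k=T(U_k)$ and $s_L=\sqrt{\log L/n}$, and let $0<\vartheta_L\to0$. With probability tending to one, all $U_k$ lie in $\Good$, and
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\max_kT_k-\min_kT_k\le Cs_L$;
\item at most $\sqrt L$ of the $T_k$ lie within $cs_L$ of the minimum;
\item the two smallest $T_k$ differ by at least $\vartheta_Ls_L/\log L$.
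\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Good_0=\{Q\le3,\ \|\nabla N\|\ge\frac32,\ |N|\le c_*/2\}$. Each matrix has operator norm at most $3$ with probability $1-Ce^{-cn}$. Each $\|\nabla_jN\|^2$ is a product of $m-1$ independent $\chi^2_n/n$ variables. Given the first $m-1$ matrices, $N$ is a centered Gaussian, with variance at most $C/n$ if their norms are at most $3$. Hence $\Pr(\Good_0^c)\le Ce^{-cn}$. Since $\log L=o(n)$, the set $\mathcal E=\Good_0\cap\{|N|\le C_1s_L\}$ has $\Pr(\mathcal E^c)\le CL^{-3}$ for a suitable $C_1$.

\emph{Concentration.} By Lemma~\ref{lem:amgm}, a neighborhood of $\Good_0$ of constant radius lies in $\Good$. By Lemma~\ref{lem:clock}, $T$ is bounded and locally $C$-Lipschitz on $\Good$. So $T$ is $C$-Lipschitz on $\Good_0$: join nearby points by a segment, and use boundedness for distant points. Extend $T$ from $\Good_0$ to a $C$-Lipschitz function on the whole space. By Gaussian concentration, the extension deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$. A union bound gives (i).

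\emph{Anti-concentration.} The function $N$ is affine in each coordinate, so $\nabla N$ has zero divergence. Thus $\Phi_s$ is injective and preserves volume. For $U\in\mathcal E$ and $0\le s\le s_L$ the flow exists, because $s_L\to0$, and
\[
\frac{d}{ds}\|\Phi_sU\|^2=2mN(\Phi_sU)\le Cs_L .
\]
The Gaussian density is proportional to $e^{-n\|U\|^2/2}$, so it falls by at most a factor $e^{Cs/w}$, where $w=1/(ns_L)=s_L/\log L$. Since $T(\Phi_sU)=T(U)-s$, every interval $I$ satisfies
\begin{equation}\label{eq:shift}
\Pr(T\in I)\le e^{Cs/w}\Pr(T\in I-s)+CL^{-3}\qquad(0\le s\le s_L).
\end{equation}

By homogeneity, $T$ has no finite atoms. Fix $M\ge1$ and choose $t_M$ with $\Pr(T\le t_M)=M/L$. Then $\min_kT_k\le t_M$ with probability at least $1-e^{-M}$. For small $c$, \eqref{eq:shift} gives $\Pr(T\le t_M+cs_L)\le2ML^{-3/4}$. By Markov's inequality, with probability $1-o(1)$ at most $\sqrt L$ of the $T_k$ lie below $t_M+cs_L$.

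Now let $I=[t,t+\vartheta_Lw]$ with $t\le t_M$. The translates $I-j\vartheta_Lw$, for $1\le j\le1/\vartheta_L$, lie below $t_M$ and have disjoint interiors. Averaging \eqref{eq:shift} over them gives $\Pr(T\in I)\le C\vartheta_LM/L+CL^{-3}$. So the expected number of pairs $k\ne k'$ with $T_k\le t_M$ and $0\le T_{k'}-T_k\le\vartheta_Lw$ is at most $C\vartheta_LM^2+o(1)$, which tends to zero. Letting $M\to\infty$ proves (ii) and (iii).
\end{proof}

\section{Proof of the Depth--Width Threshold}\label{app:main}

Put $p=m/(m-2)>1$, so that $Q^m\asymp\tau^{-p}$ on admissible paths. We work on the event of Lemma~\ref{lem:stat} for $U_k=W_k(0)/\eps$, with $\vartheta_L=(\log L)^{(1-p)/2}$. The spread of the initial remaining times has scale
\begin{equation}\label{eq:H}
H:=\eps^{2-m}s_L\asymp L^{1/p}\sqrt{\Lambda\log L}.
\end{equation}
Let each gradient step take time $\gamma\eta$, and interpolate the iterates linearly. Let $t_1$ be the first time at which $\mu=\delta_1\gamma$, where $\delta_1$ is a small constant. All estimates below are for $t\le t_1$, so that $\mu\le\min(1,\gamma)$.

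\paragraph{Decoupling.}
Write $\partial f/\partial z_k=g_k/n$. Branch $k$ vanishes at $0$, and its Lipschitz constant and its Jacobian are bounded by $CQ_k^m$. Hence, on every sample,
\begin{equation}\label{eq:fields}
|z_k-x_i|+|g_k-v|+|r_i-r_i^0|\le C\mu .
\end{equation}
Inside block $k$, put $h_0=\sigma(z_{k-1})$ and $d_m=g_k$, and for $1\le j<m$ put
\[
u_j=W_jh_{j-1},\qquad h_j=\phi(u_j),\qquad b_j=W_{j+1}^\top d_{j+1},\qquad d_j=\phi'(u_j)\odot b_j .
\]
Then $|u_j|,|h_j|\le CQ^j$ and $|b_j|,|d_j|\le CQ^{m-j}$. Also $\partial f/\partial W_j=d_jh_{j-1}^\top/n$, which has Frobenius norm $|d_j||h_{j-1}|$.

We measure the effect of $\phi$ by a number $\chi$. In case (L), set $\chi=0$. In case (N), for each hidden neuron $\nu$, in layer $j\in\{1,2\}$, let $a_\nu$ be the maximum over samples of $|u_{j,\nu}|/Q^j+|b_{j,\nu}|/Q^{3-j}$. Set
\begin{equation}\label{eq:chi}
\chi=Q\Big(\frac1n\sum_\nu a_\nu^4\Big)^{1/2}\le C\sqrt n\,Q .
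\end{equation}
The inequality holds because $\frac1n\sum a_\nu^2\le C$. Taylor's formula gives
\[
|h_j-u_j|\le C|u_j\odot u_j|\le C\chi Q^j,\qquad |d_j-b_j|\le C|u_j\odot b_j|\le C\chi Q^{3-j}.
\]
So replacing $\phi$ by the identity changes the branch output by $O(\chi Q^m)$ and $\partial f/\partial W$ by $O(\chi Q^{m-1})$. Together with \eqref{eq:fields}, this gives
\begin{align}
-\gamma^{-1}\nabla_k\Loss&=\nabla N(W_k)+O\big((\mu/\gamma+\chi_k)Q_k^{m-1}\big),\label{eq:grad}\\
\gamma^{-1}(\Loss_0-\Loss)&=\sum_k\Big[N(W_k)+O\big((\mu/\gamma+\chi_k)Q_k^m\big)\Big].\label{eq:loss}
\end{align}
We always have $\|\nabla_k\Loss\|\le C\gamma Q_k^{m-1}$. If $\eta Q_k^{m-2}$ is small, one step therefore changes $Q_k$ by at most a factor $2$, and changes $\nabla N(W_k)$ by $O(\eta Q_k^{2m-3})$. So the interpolated path of block $k$ has error
\begin{equation}\label{eq:xi}
\xi_k=C\big(\mu/\gamma+\eta Q_k^{m-2}+\chi_k\big),
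\end{equation}
where $\chi_k$ is evaluated at the latest iterate.

Fix a small constant $\xi_1\le\xi_0$. We show below that, for small $\delta_1$, all $\xi_k\le\xi_1$ up to time $t_1$. Granting this, $t_1<\infty$, because each $\tau_k=T(W_k)$ is positive and falls at rate at least $\frac12$. Lemma~\ref{lem:clock}(i), \eqref{eq:loss} and $L\eps^m\to0$ give, at each iterate,
\[
c\gamma\mu-o(1)\le\Loss_0-\Loss\le C\gamma\mu .
\]
One step changes $\mu$ by at most a factor $2^m$. So if $\delta_0$ is a small multiple of $\delta_1$, then
\begin{equation}\label{eq:tdelta}
t_\delta\le t_1,\qquad \mu(t_\delta)\asymp\delta\gamma\qquad(\delta\le\delta_0).
\end{equation}

\paragraph{Below the threshold.}
Let $\tau_-$ and $\tau_+$ be the least and the greatest $\tau_k$. Suppose that up to some time $\tau_+\le2\tau_-$ and all $\xi_k\le\xi_1$. This holds initially. Then $Q_k^m\asymp\mu/L$ and $\tau_-\asymp(L/\mu)^{1/p}\ge cL^{1/p}$. So $\eta Q_k^{m-2}=o(1)$, and in case (N) we have $\chi_k\le C\sqrt nL^{-1/3}=o(1)$. Thus $\xi_k\le C\delta_1+o(1)\le\xi_1/2$.

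The bounds \eqref{eq:int} also hold for $\tau_-$. They give
\[
\int_0^t\frac\mu\gamma\le\frac{CL\tau_-^{1-p}}{\gamma}\le C\delta_1\tau_-,\qquad
\int_0^t\eta Q_k^{m-2}\le C\eta\log L,\qquad
\int_0^t\chi_k\le C\sqrt n\log L .
\]
The second bound is $o(L^{1/p})$ by the assumption on $\eta$. The third is needed only in case (N), where it is $o(L^{1/3})$ because $n\le\sqrt L$. The initial spread is at most $CH$, which is $o(L^{1/p})$ by \eqref{eq:H}. Lemma~\ref{lem:clock}(iv) now yields
\[
\tau_+-\tau_-\le(C\delta_1+o(1))\tau_-\le\tau_-/2 .
\]
Both hypotheses have been recovered with room to spare, so by continuity they hold up to $t_1$. By \eqref{eq:tdelta}, $Q_k^m\asymp\delta\gamma/L$ at $t_\delta$ for every $k$.

\paragraph{Above the threshold.}
Let $k_*$ minimize $\tau_k(0)$, with ties broken at random. By exchangeability it is uniform. Write $\tau_*,Q_*,\xi_*,\chi_*$ for the quantities of this block, and put $\Delta_k=\tau_k(0)-\tau_*(0)$. By \eqref{eq:H}, $H\ge cL^{1/p}\log L$. By Lemma~\ref{lem:stat}, all but $\sqrt L$ blocks have $\Delta_k\ge cH$, and every $k\ne k_*$ has
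\[
\Delta_k\ge\Delta:=\vartheta_LH/\log L\ge c\vartheta_LL^{1/p}.
\]
Since $H/\Delta$ is a power of $\log L$, the $\sqrt L$ exceptional blocks are negligible in the sums
\begin{equation}\label{eq:sums}
\sum_{k\ne k_*}\Delta_k^{-p}\le CLH^{-p}\le C(\log L)^{-p},\qquad
\sum_{k\ne k_*}\Delta_k^{1-p}\le CH(\log L)^{-p}=C\vartheta_L\Delta .
\end{equation}
Suppose that up to some time
\begin{equation}\label{eq:boot}
\tau_k\ge\tau_*+\Delta_k/2\quad\text{and}\quad\xi_k\le\xi_1\qquad\text{for all }k .
\end{equation}
Put $\mu'=\sum_{k\ne k_*}Q_k^m$. By \eqref{eq:int} and \eqref{eq:sums},
\begin{equation}\label{eq:rest}
\mu'\le C(\log L)^{-p},\qquad\int_0^t\mu'\le C\vartheta_L\Delta .
\end{equation}
Also $\int_0^tQ_*^m\le C$ and $\int_0^t\eta Q_k^{m-2}\le C\log L$. In case (N), $\int_0^t\chi_k\le C\sqrt n\log L$ and $\sqrt n\le L^{1/6}$. Hence $\int_0^t\xi_k=o(\Delta)$ uniformly in $k$. Lemma~\ref{lem:clock}(iv) gives $\tau_k-\tau_*=\Delta_k+o(\Delta)$, which improves the first hypothesis in \eqref{eq:boot}.

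For the second, the terms $\mu/\gamma$ and $\eta Q_k^{m-2}$ in \eqref{eq:xi} are small when $\delta_1$ is small. In case (N) we have $\chi_k\le C\sqrt n/\Delta=o(1)$ for $k\ne k_*$. For $k_*$, Lemma~\ref{lem:flat} below gives $\chi_*\le K(Q_*+\sqrt n\eps)$ by induction on the iterates, with a constant $K$. So all $\xi_k\le\xi_1/2$ if $\delta_1$ is small. Thus \eqref{eq:boot} holds up to $t_1$, and \eqref{eq:tdelta} and \eqref{eq:rest} give the block sizes in part (b).

\paragraph{The learning rate.}
The chain rule gives $|\dot z_k|\le C\gamma\sum_{l\le k}Q_l^{2m-2}$. It also gives the identity of \citet{chizat2024},
\[
\frac1P\sum_ir_i\langle g_k(x_i),\dot z_k(x_i)\rangle=\sum_{l\le k}\|\nabla_l\Loss\|^2 .
\]
The left side is at most $C\gamma\sqrt{S_k}$. By \eqref{eq:grad} and Lemma~\ref{lem:clock}(i), $\|\nabla_l\Loss\|\ge c\gamma Q_l^{m-1}$. Therefore
\[
\sqrt{S_k}\asymp\gamma\sum_{l\le k}Q_l^{2m-2}.
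\]
At initialization this is $\Theta(kL^{1-m})$. At $t_\delta$ in case (a) it is $\Theta(kL^{2/m-2})$. At $t_\delta$ in case (b) it is $\Theta(1)$ for $k\ge k_*$ and $o(1)$ for $k<k_*$, with $k_*$ uniform. Averaging $S_k$ over $k$ gives the three values of $\eta^\star$. This proves Theorem~\ref{thm:main}, given Lemma~\ref{lem:flat}. \qed

\section{Proof of the Bound for Nonlinear Bottleneck Blocks}\label{app:nonlinear}

The bound \eqref{eq:chi} is useless once the leading block is larger than $n^{-1/2}$. To go further, we show that its weights remain spread over many neurons. In this appendix $m=3$ and $L\ge n^3\log^3L$, and we drop the index $k_*$. For a neuron $\nu$ in hidden layer $j$, let $\zeta_\nu=(w,w')$ consist of its row $w$ of $W_j$ and its column $w'$ of $W_{j+1}$. Put $X_\nu=\sqrt n\,\|\zeta_\nu(t)-\zeta_\nu(0)\|$.

\begin{lemma}[The leading block stays spread out]\label{lem:flat}
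There is a constant $K$ such that, for small enough $\delta_1$, the following holds with probability tending to one. Suppose that \eqref{eq:boot} holds before an iterate $t\le t_1$, and that $\chi\le K(Q+\sqrt n\eps)$ at all earlier iterates. Then this bound also holds at $t$, and $\frac1n\sum_\nu X_\nu^4\le CQ^4$ at $t$.
\end{lemma}

\begin{proof}
No constant $C$ below depends on $K$.

\emph{Step 1: the block grows at the maximal rate.} By \eqref{eq:xi} and \eqref{eq:rest}, after the initial interval of Lemma~\ref{lem:clock}(ii) we have
\[
\xi\le\bar\xi(\rho):=C\big(\rho^3/\gamma+(K+1)\rho+\gamma^{-1}(\log L)^{-3}\big).
\]
Both $\rho$ and $\bar\xi$ increase, so that lemma gives $Q-\rho\le C\eps+C\bar\xi\rho$. For nonnegative $s_1,s_2,s_3$,
\[
\tfrac13\textstyle\sum_js_j^2-(s_1s_2s_3)^{2/3}\ge\tfrac13(s_{\max}-s_{\min})^2 .
\]
To see this, replace the two extreme squares by $s_{\max}s_{\min}$ and apply AM--GM. Taking $s_j=\|W_j\|_\op$, we get
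\[
\kappa:=\max_j\|W_j\|_\op+C(\xi+\sqrt n\eps)Q\le\rho\Big(1+C\sqrt{\eps/\rho+\bar\xi}\Big).
\]
Also $dt\le(1+C\bar\xi)\,d\rho/\rho^2$. Choose $\delta_1$ small in terms of $K$. Then $\int\sqrt{\eps/\rho+\bar\xi}\,d\rho/\rho\le C$ over the range $c\eps\le\rho\le(\delta_1\gamma)^{1/3}$. The initial interval contributes a constant to $\int\kappa$. Hence, for $s\le s'\le t$,
\begin{equation}\label{eq:rate}
\exp\int_s^{s'}\kappa\le C\,\frac{Q(s')}{Q(s)} .
\end{equation}

\emph{Step 2: one neuron.} At an iterate, the velocity of $\zeta_\nu$ is
\[
\dot w=\frac1{\gamma Pn}\sum_ir_i\,\phi'(u_{j,\nu})\,(d_{j+1}^\top w')\,h_{j-1},\qquad
\dot w'=\frac1{\gamma Pn}\sum_ir_i\,\frac{\phi(u_{j,\nu})}{u_{j,\nu}}\,(h_{j-1}^\top w)\,d_{j+1},
\]
where the $i$th terms are evaluated on sample $i$, and $\phi(0)/0$ means $1$. Regard this as a linear map applied to $\zeta_\nu$. If the two factors involving $\phi$ are replaced by $1$, its norm is that of $(\gamma Pn)^{-1}\sum_ir_id_{j+1}h_{j-1}^\top$. Up to $O(\xi Q)$, this matrix is $W_3^\top\hat v\hat h^\top$ for $j=1$ and $\hat v\hat h^\top W_1^\top$ for $j=2$. The two factors differ from $1$ by at most $C\min(1,X_\nu+\sqrt n\eps)$.

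Apply the map separately to $\zeta_\nu-\zeta_\nu(0)$ and to $\zeta_\nu(0)$. This gives
\begin{equation}\label{eq:row}
\dot X_\nu\le\big(\kappa+CQ\min(1,X_\nu)\big)X_\nu+C\eps Q\pi_\nu,\qquad
\pi_\nu=\max_i\Big(\frac{|h_{j-1}^\top w(0)|}{\eps Q^{j-1}}+\frac{|d_{j+1}^\top w'(0)|}{\eps Q^{2-j}}\Big),
\end{equation}
where $X_\nu$ and $\pi_\nu$ on the right are taken at the latest iterate. We have $\frac1n\sum\pi_\nu^2\le C$, and so $\pi_\nu\le C\sqrt n$.

The right side of \eqref{eq:row} is nonnegative and increasing in $X_\nu$. So $X_\nu$ is at most the solution $\bar X$ of the corresponding differential equation with $\bar X(0)=0$. Put $Y_\nu=\eps\int_0^t\pi_\nu$. By \eqref{eq:rate},
\[
\bar X(s)\le CQ(s)Y_\nu\exp\Big(C\int_0^sQ\min(1,\bar X)\Big).
\]
By \eqref{eq:int}, $\int_0^sQ^2\le CQ(s)$. So, by continuity, the exponent stays below $1$ until $Y_\nu Q$ first reaches a small constant. From then until time $t$ it grows by at most $C\int Q\le C+C\log(1+Y_\nu Q(t))$. Since $Q\le1$, there is a constant $C_2\ge1$ with
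\begin{equation}\label{eq:poly}
X_\nu(t)\le CQ(t)(1+Y_\nu)^{C_2}.
\end{equation}

\emph{Step 3: comparison with the exact flow.} Let $\tau_2=1/(\eps\sqrt n)$. The times with $\tau<\tau_2$ form an interval of length at most $2\tau_2$, so they contribute at most $C$ to $Y_\nu$. At earlier times, \eqref{eq:boot} gives $\mu\le CL\tau^{-3}$. By \eqref{eq:int} and \eqref{eq:chi},
\[
\int_0^s\xi\le C\big(\gamma^{-1}L\tau(s)^{-2}+\sqrt n\log L\big)=o(\tau(s)),
\]
where we used $\tau\ge\tau_2$ and $L\ge n^3\log^3L$. So for $s'\le s$ the point $\Phi_{s-s'}W(s')$ exists and has remaining time $\tau(s')-(s-s')\asymp\tau(s)$. Its size is therefore comparable to $Q(s)$. Differentiate this point with respect to $s'$ and use Lemma~\ref{lem:clock}(iii). For $\bar W(s)=\Phi_sW(0)$ we obtain
\[
\|W(s)-\bar W(s)\|\le CQ(s)^2\int_0^s\xi .
\]
Define $\bar\pi_\nu$ like $\pi_\nu$, but with weights $\bar W$, the identity in place of $\phi$, input $\sigma(x_i)$ and output gradient $v$. Then
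\[
\pi_\nu\le C\bar\pi_\nu+C\sqrt n\Big(\frac{\|W-\bar W\|}{Q}+\xi\Big)
\le C\bar\pi_\nu+C\sqrt n\Big(\frac{L}{\gamma\tau^3}+\frac{\sqrt n\log L}{\tau}\Big).
\]
Over the times with $\tau\ge\tau_2$, the last term contributes at most $C\eps(\gamma^{-1}n^{3/2}+n\log^2L)=o(1)$ to $Y_\nu$. Thus
\[
Y_\nu\le C+C\eps\int_0^{\tau(0)}\bar\pi_\nu ,\qquad \tau(0)\le C/\eps .
\]

\emph{Step 4: rotation invariance.} For orthogonal $O_1,O_2$, the map
\[
W\mapsto(O_1W_1,\ O_2W_2O_1^\top,\ W_3O_2^\top)
\]
preserves $N$, $Q$, $T$ and the Gaussian law, and commutes with $\Phi$. Condition on the orbits of all the initial blocks. This determines $k_*$ and the event of Lemma~\ref{lem:stat}. At each time, $\bar\pi_\nu$ is bounded by a sum of absolute coordinates of $O(P)$ vectors with $|\cdot|\le C$, each of which is conditionally uniform on a sphere.

Let $\|\cdot\|_q$ be the $\ell^q$ norm normalized by $1/n$, with $q=4C_2$. For $Z$ uniform on $\{|Z|=1\}$, the law of large numbers and the boundedness of $\mathbb E\|Z\|_q^q$ give $\mathbb E(\|Z\|_q-C)_+\to0$ for a suitable $C$. By the inequalities of Minkowski and Markov, with probability tending to one,
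\[
\|Y\|_q\le C+C\eps\int_0^{\tau(0)}\|\bar\pi\|_q\le C .
\]
This event does not depend on $t$. Now \eqref{eq:poly} gives $\frac1n\sum X_\nu^4\le CQ^4$. Finally $a_\nu\le C(X_\nu+\eps\pi_\nu)/Q$, so
\[
\chi\le CQ+C\sqrt n\,\eps^2/Q\le C(Q+\sqrt n\eps).
\]
Take $K$ to be the last constant.
\end{proof}

\section{Proof of Permanent Collapse}\label{app:perm}

Start at $t_{\delta_0}$. Write $V$ for the leading block, and put $Q=Q(V)$ and $q=\gamma^{1/m}$. At the start $Q\asymp q$. Give $\RR^P$ the root-mean-square norm, so that $\Loss=\frac12\|r\|^2$. Let $J$ be the Jacobian of
\[
V\mapsto\big(\langle v,V_m\cdots V_1\sigma(x_i)\rangle\big)_{i\le P},
\]
and $J^*$ its adjoint. We prove by induction that at every later iterate:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $Q\le K_1q$, and the loss has not increased;
\item every other $Q_k$ is at most twice its starting value;
\item in case (N), every $\|\zeta_\nu\|$ is at most $K_2$ times its starting value.
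\end{enumerate}
We choose $K_1$ first, then $K_2$, and then $\eta_0$ and $\gamma_0$. Assume (i)--(iii) up to the current iterate.

\paragraph{A lower bound on the gradient.}
By (ii) and \eqref{eq:rest}, $\mu'=o(1)$. The blocks before and after $V$ therefore compose to maps that fix $0$ and differ from the identity by $o(1)$ in Lipschitz norm. The loss is at most $\Loss_0-\delta_0\gamma^2$ and $\|r^0\|\le B\gamma$. So on some sample the leading branch contributes at least $c\gamma$ to $f$ in absolute value. In particular $Q\ge cq$.

In case (N) we have $a_\nu\le C\sqrt n\|\zeta_\nu\|/Q$. Lemma~\ref{lem:flat} and (iii) then give $\chi\le CK_2^2q$. For small $\gamma_0$, the branch with $\phi$ replaced by the identity still contributes $c\gamma$.

In both cases it follows that $|V_2^\top\cdots V_m^\top v|\ge c\gamma/Q$. The $V_1$ component of $J^*r$ has norm $|V_2^\top\cdots V_m^\top v|\cdot|\frac1P\sum_ir_i\sigma(x_i)|$. The Gram condition therefore gives
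\begin{equation}\label{eq:PL}
\|J^*r\|\ge\frac{c\gamma}{Q}\|r\|\ge\frac{c}{K_1}q^{m-1}\|r\|,
\end{equation}
with $c$ independent of $K_1$ and $K_2$.

\paragraph{One step.}
In case (N), the bound on $\chi$ extends to the segment between consecutive iterates, since one step at most doubles each $\|\zeta_\nu\|$. Update the other blocks first. By the Lipschitz bounds, this changes the outputs by $o(1)\eta\|r\|$. Then update $V$, and apply the mean value theorem to its branch. We obtain
\[
V^+-V=\eta J^*r+O(\eta\omega q^{m-1}\|r\|),\qquad
r^+-r=-\eta JJ^*r+O(\eta\omega q^{2m-2}\|r\|).
\]
Here $\omega=C'\eta+o(1)$ in case (L) and $\omega=C'(\eta+q)+o(1)$ in case (N), where $C'$ depends on $K_1$ and $K_2$. For small $\eta_0$ and $\gamma_0$, \eqref{eq:PL} absorbs the errors:
\[
\|V^+-V\|\le2\eta\|J^*r\|,\qquad \|r^+\|^2\le\|r\|^2-\eta\|J^*r\|^2 .
\]

\paragraph{Closing the induction.}
The first inequality in \eqref{eq:PL} now gives
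\[
\|r\|-\|r^+\|\ge\frac{\eta\|J^*r\|^2}{2\|r\|}\ge\frac{c\gamma}{Q}\|V^+-V\|\ge c\gamma\log\frac{Q^+}{Q}.
\]
The left sides sum to at most $B\gamma$. So $Q^+\le Cq$ with $C$ independent of $K_1$, and we take $K_1=C$. This proves (i).

The second inequality in \eqref{eq:PL} gives $\|r^+\|\le(1-c\eta q^{2m-2})\|r\|$, and hence $\eta\sum\|r\|\le Cq^{2-m}$. One step multiplies any other $Q_k$ by at most $1+C\eta\|r\|Q_k^{m-2}$. Since $Q_k=o(1)$, the product of these factors is $1+o(1)$, which proves (ii). In case (N), one step multiplies $\|\zeta_\nu\|$ by at most $1+C\eta\|r\|q$. The product is at most $e^C$, and we take $K_2=e^C$. This proves (iii). Before $t_{\delta_0}$ the other blocks are controlled by \eqref{eq:rest}, so Theorem~\ref{thm:perm} follows. \qed

\section{Proof of Collapse for ReLU Blocks}\label{app:relu}

Constants may now depend on the block architecture, the data and $\Psi$. Each step takes time $\eta$. Put
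\[
\mu=\sum_k\|\theta_k\|^m,\qquad \lambda(\theta)=\frac{N_F(\theta)}{\|\theta\|^m},\qquad
\psi_k=\frac{\|\theta_k\|^{2-m}}{m(m-2)},\qquad \psi_R=\frac{R^{2-m}}{m(m-2)}.
\]
While $\mu\le1$, the input and the output gradient of every block are within $O(\mu)$ of their values with the branches removed. Hence $\Loss_0-\Loss=\sum_kN_F(\theta_k)+O(\mu^2)$. The descent direction $G_k$ has norm $O(\|\theta_k\|^{m-1})$. Euler's identity holds for any value of $\mathrm{ReLU}'(0)$, and gives $\theta_k^\top G_k=m\|\theta_k\|^m(\lambda(\theta_k)+O(\mu))$. Since $\eta\le1$, for small $\mu$ we obtain
\begin{equation}\label{eq:radial}
\psi_k^+-\psi_k=-\eta\big(\lambda(\theta_k)+O(\mu^{1-2/m})\big).
\end{equation}

The next lemma is a robust form of the monotonicity of normalized outputs in homogeneous models \citep{lyu2020}. Its proof uses the conservative fields of \citet{bolte2021}.

\begin{lemma}[Nearly optimal directions persist]\label{lem:trap}
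There is $\alpha_0\in(0,\lambda_*/4)$ such that for each $\alpha\in(0,\alpha_0]$ there is $\mu_\alpha>0$ with the following property. A block with $\lambda\ge\lambda_*-\alpha$ at some iterate has $\lambda\ge\lambda_*-2\alpha$ at all later iterates, up to and including the first one with $\mu>\mu_\alpha$.
\end{lemma}

\begin{proof}
Let $\mathcal D(\theta)$ be the convex hull of the backpropagated gradients of $N_F$, over all choices of derivatives in $[0,1]$ at the pre-activations that vanish. This map is locally bounded and semialgebraic, and has a closed graph. Along an absolutely continuous curve, at almost every time, each vanishing pre-activation has zero derivative. So $\frac{d}{dt}N_F=G^\top\dot\theta$ for every $G\in\mathcal D(\theta)$, almost everywhere.

Call a unit vector $\theta$ critical if $mN_F(\theta)\theta\in\mathcal D(\theta)$. The critical set is semialgebraic. It thus has finitely many components, each connected by rectifiable paths, and by the chain rule $N_F$ is constant on each. Choose $\alpha_0$ so that $[\lambda_*-\alpha_0,\lambda_*)$ contains no critical value.

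Suppose the claim fails for some $\alpha$ along a sequence $\mu_\alpha\to0$. In each counterexample, start at the last iterate with $\lambda\ge\lambda_*-\alpha$ before the drop below $\lambda_*-2\alpha$. Rescale the block to have unit norm there, and rescale time according to homogeneity. The rescaled steps tend to zero, and the speeds are bounded near the unit sphere. So the drop takes rescaled time at least some fixed $s_0>0$.

By the Arzel\`a--Ascoli theorem, after decreasing $s_0$, a subsequence of the interpolated paths converges uniformly on $[0,s_0]$. The inputs and output gradients of the block converge too. So every limit point of the rescaled descent directions lies in $\mathcal D$ at the limiting position. Since $\mathcal D$ has convex values, the limit solves $\dot\theta\in\mathcal D(\theta)$ \citep[the convergence theorem in Section~1.4]{aubin1984}. It starts with $\lambda=\lambda_*-\alpha$ and has $\lambda\le\lambda_*-\alpha$ throughout. But the chain rule and Euler's identity give
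\[
\dot\lambda=\|\theta\|^{-m}\,\big\|\dot\theta-mN_F(\theta)\theta/\|\theta\|^2\big\|^2 .
\]
This is bounded away from zero near time $0$, because $\theta(0)$ is not critical. This is a contradiction.
\end{proof}

\paragraph{Initialization.}
In fixed dimension, $\Pr(\|\theta_k(0)\|\ge aR)=L^{-a^2+o(1)}$ for fixed $a>0$, and the direction is uniform and independent of the norm. So the following hold with probability tending to one. Every block has norm at most $(1+o(1))R$. Some block $k_0$ has norm $(1+o(1))R$ and $\lambda=\lambda_*-o(1)$. For fixed $\beta\in(0,1)$, at most $L^\beta$ blocks have norm above $(1-\beta/3)R$. Note also that $LR^m=L^{1-m/2+o(1)}\to0$.

\paragraph{The length of the plateau.}
Let $t(a)$ be the time of the first iterate with $\mu>a$, and put $T_*=\psi_R/\lambda_*$. Write $o_a(1)$ for a quantity that vanishes when first $L\to\infty$ and then $a\to0$.

The sum $\mu$ is $o(1)$ as long as all $\psi_k$ exceed a fixed positive multiple of $\psi_R$. So \eqref{eq:radial} and $\lambda\le\lambda_*$ give $t(a)\ge(1-o_a(1))T_*$. By Lemma~\ref{lem:trap}, $\psi_{k_0}$ falls at rate $\lambda_*-o_a(1)$ until $t(a)$. Since it stays positive,
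\[
t(a)=(1+o_a(1))T_*,\qquad \psi_{k_0}(t(a))=o_a(1)\psi_R .
\]
Fix a small constant $a_1\le\mu_{\alpha_0}$. Between $t(a)$ and $t(a_1)$, the same lemma shows that $\psi_{k_0}$ falls at rate at least $\lambda_*/4$. Hence $t(a_1)-t(a)=o_a(1)T_*$. Letting $a\to0$, we conclude that $t(a')=(1+o(1))T_*$ for every fixed $a'\in(0,a_1]$. We also conclude that the errors in \eqref{eq:radial} sum to $o(\psi_R)$ up to time $t(a_1)$.

\paragraph{Which blocks grow.}
By time $t(a_1)$, no $\psi_k$ has fallen by more than $(1+o(1))\psi_R$. A block with initial norm at most $(1-\beta/3)R$ therefore stays below $C_\beta R$. Such blocks contribute at most $C_\beta^mLR^m$ to $\mu$. This is the second claim of the theorem, once we know that the loss has fallen by time $t(a_1)$.

A block that has never had $\lambda\ge\lambda_*-\alpha_0$ keeps $\psi_k\ge(\alpha_0/\lambda_*-o(1))\psi_R$. Such blocks contribute $o(1)$ to $\mu$. Every other block has $\lambda\ge\lambda_*/2$ by Lemma~\ref{lem:trap}. At time $t(a_1)$ we have $a_1<\mu\le2^ma_1$. So, for small $a_1$,
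\[
\Loss_0-\Loss\ge\tfrac12\lambda_*\mu-C\mu^2-o(1)\ge\tfrac14\lambda_*a_1=:\delta_0 .
\]
Conversely, $\Loss_0-\Loss\le C\mu$. For $\delta\le\delta_0$, the loss therefore first falls by $\delta$ between $t(c\delta)$ and $t(a_1)$, and both times are $(1+o(1))T_*$. Dividing by $\eta$ gives the number of steps. This proves Theorem~\ref{thm:relu}. \qed

\end{document}
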